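# Optimal Unlearning of a Posterior Sample via a Wasserstein Proximal Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unlearning mechanism edits a trained model so that its distribution resembles that of a model retrained without the deleted data. This paper asks which mechanism comes closest to retraining, in average Kullback–Leibler (KL) divergence, when the trained model is one draw from a Gibbs posterior. For Bayesian linear regression, we find the best of all randomized mechanisms in closed form, at every sample size and request size. For logistic regression with dimension proportional to the sample size, we find an asymptotically optimal mechanism and the exact divergence per deleted record, which is strictly positive. In both cases the mechanism is deterministic. It is one Wasserstein proximal step from the posterior given the *deleted data alone* toward the prior.

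## 1. Introduction

Data protection law allows individuals to ask that their records be removed from a trained model. Retraining meets such a request, but it is costly and needs the remaining data. *Machine unlearning* instead edits the model that has already been trained [2].

Many editing rules are available. Newton steps carry guarantees for convex problems [3, 4]. If the whole posterior distribution is accessible, the deleted likelihood can be divided out [5, 6]. If only samples are available, they can be shifted by an influence function, with an upper bound on the resulting KL divergence [7]. In cross-validation, gradient-flow maps move samples toward a leave-one-out posterior, using the full-data density [8].

Recent work also establishes limits. Reference [9] derives lower bounds from data sets that give similar trained models but distant retrained ones. Reference [10] splits squared-error unlearning risks into a fitting term and an ambiguity floor, and obtains order-tight bounds on a constructed example. These results do not identify the best mechanism for a posterior sample, or the divergence that it attains on typical data.

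Our starting point is the PAC-Bayesian framework of Jose and Simeone [1], which views variational unlearning [5] and the forgetting Lagrangian [11] as free energy minimization. That work defines a KL certificate of unlearning, replaces it by an upper bound obtained from convexity, and proposes to minimize the average of this bound. The method is called *amortized variational unlearning* (AVU). We ask: **which mechanism minimizes the average of the certificate itself?**

The contributions are as follows. We give an exact expression for the certificate as a free energy with a transport cost, minus an information term. We show that the relaxation in AVU is costly: in a Bayesian model without a stored statistic, its minimizer ignores the deletion request. We then solve the unrelaxed problem exactly for linear regression, and asymptotically for high-dimensional logistic regression. To our knowledge, neither the optimal mechanism nor the optimal value was known in either model.

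## 2. Learning and Unlearning Algorithms

In this section, we describe the learner, the admissible mechanisms and the performance criterion. Logarithms are natural.

### 2.1. Learning Algorithm

Let $D=(Z_1,\dots,Z_n)$ be a random data set, $Q$ a prior with a positive density on $\mathbb R^d$, and $\ell\ge0$ a loss that absorbs the temperature. Information risk minimization yields the Gibbs learner
$$P_{W|D}(dw)=\frac{1}{K(D)}\exp\Big(-\sum_{z\in D}\ell(w,z)\Big)Q(dw),\tag{1}$$
where $K(D)$ is the normalizing constant. The trained model is one draw $W_l\sim P_{W|D}$. We assume throughout that $\mathbb E\int\sum_{z\in D}\ell(w,z)\,Q(dw)<\infty$.

### 2.2. Unlearning Algorithm

A request splits $D$ into $m$ deleted records $D_e$ and $r=n-m$ retained records $D_r$. The deleted positions are chosen independently of the data, and we condition on them. A statistic $T(D)$ may have been stored. We write
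$$C=(T(D),D_e),\qquad R(w)=\sum_{z\in D_r}\ell(w,z).$$

**Definition 2.1 (Mechanism [1, 4]).** A mechanism is a Markov kernel $S=P_{W|W_l,C}$. Its output law given the data is $q_D=\mathbb E_{W_l\sim P_{W|D}}[S(\cdot|W_l,C)]$.

**Definition 2.2 (Average certificate).** We set
$$\mathcal E(S)=\mathbb E\,D_{\rm KL}(q_D\|P_{W|D_r}),\qquad \mathcal E^*=\inf_S\mathcal E(S).$$
The mechanism $\mathrm{id}$ returns $W_l$ unchanged, and $\mathcal E_0=\mathcal E(\mathrm{id})$.

The divergence inside the expectation is the certificate of [1]. Hence no mechanism can be $\epsilon$-certified on all data sets with $\epsilon<\mathcal E^*$. As in AVU, a mechanism may be designed for the law of $D$. Our optimality results concern the following laws.

**Definition 2.3 (Bayesian setting).** The records are $Z_i=(X_i,Y_i)$. A parameter $\Theta\sim Q$ is independent of the covariates. Given $\Theta$ and the covariates, the labels are independent, with densities $y\mapsto e^{-\ell(\Theta,(X_i,y))}$ relative to a reference measure. The statistic $T$ depends only on the covariates.

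In this setting (1) is the posterior of $\Theta$. Thus $(W_l,D)$ has the same law as $(\Theta,D)$, and $\mathcal E_0=I(\Theta;D_e|D_r)$.

## 3. Preliminaries

In this section, we collect the tools used later. For every distribution $q$,
$$D_{\rm KL}(q\|P_{W|D_r})=\mathbb E_q[R]+D_{\rm KL}(q\|Q)+\log K(D_r).\tag{2}$$
Minimizing $\mathcal E$ therefore also minimizes the average PAC-Bayesian free energy of the unlearned model on the retained data.

For random variables $U_1,U_2,U_3$ and any kernel $\tilde Q_{U_3}$, the chain rule gives
$$\mathbb E\,D_{\rm KL}(P_{U_1|U_2,U_3}\|\tilde Q_{U_3})=I(U_1;U_2|U_3)+\mathbb E\,D_{\rm KL}(P_{U_1|U_3}\|\tilde Q_{U_3}).\tag{3}$$
We also use the Donsker–Varadhan inequality
$$\mathbb E_\nu[f]\le D_{\rm KL}(\nu\|Q)+\log\mathbb E_Q[e^f].\tag{4}$$

Let $\mathsf W_2$ denote the quadratic Wasserstein distance. For $h>0$, the *proximal step* of Jordan, Kinderlehrer and Otto [12] sends a distribution $\rho$ to the minimizer of
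$$D_{\rm KL}(\nu\|Q)+\tfrac h2\mathsf W_2^2(\rho,\nu).\tag{5}$$
The next lemma will apply when the corresponding transport map expands distances.

**Lemma 3.1.** *Let $V\in C^2(\mathbb R^d)$ satisfy $0\preceq\nabla^2V\preceq hI_d$. Suppose that $\psi(v)=v-\nabla V(v)/h$ is a bijection with inverse $\phi$. Then, for all $v$ and $w$,*
$$\tfrac h2|v-w|^2-\tfrac h2|\psi(v)-w|^2-V(v)\ \ge\ \tfrac h2|\phi(w)-w|^2-V(\phi(w)).$$

The proof is in Appendix A. The lemma is a pointwise form of the link between contractive maps and barycentric transport found by Gozlan and Juillet [13]. The expansion properties that we prove below are analogues of Caffarelli's contraction theorem [14], which was related to barycentric transport in [15].

## 4. A Free Energy for the Certificate

In this section, we rewrite the certificate, compare it with AVU, and derive a converse that covers randomized mechanisms.

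### 4.1. Transport Free Energy

Let $\rho_C$ and $\nu_C$ be the laws of $W_l$ and $W$ given $C$. Define
$$c_C(w,v)=\mathbb E[R(v)-R(w)\mid W_l=w,C],$$
$$\mathcal F(S)=\mathbb E\big[c_C(W_l,W)+D_{\rm KL}(\nu_C\|Q)\big].$$
The cost $c_C(w,v)$ is the increase in retained loss that the mechanism should expect when it moves $w$ to $v$.

**Theorem 4.1.** *For every law of $D$, every statistic $T$ and every mechanism $S$,*
$$\mathcal E(S)=\mathcal E_0+\mathcal F(S)-\mathcal F(\mathrm{id})-I(W_l;D|W,C).\tag{6}$$
*All terms on the right, except possibly $\mathcal F(S)$, are finite. The last term vanishes if $W$ is an injective function of $W_l$ for each $C$.*

*Proof:* We apply (2) to $q_D$ and split the divergence from the prior by (3). Appendix B gives the details. ∎

In the Bayesian setting these objects are explicit. Given $W_l=w$ and $C$, the retained covariates have a law that does not depend on $w$, and their labels follow the model $w$. Writing $P^C_w$ for this conditional law of $D_r$, we have
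$$c_C(w,v)=D_{\rm KL}(P^C_w\|P^C_v),\qquad \rho_C=P_{W|D_e}.\tag{7}$$
Thus $\mathcal F$ can be evaluated without the retained data. It rewards moving the posterior given $D_e$ toward the prior, and it charges for changes in the model's predictions. When the cost is quadratic, minimizing $\mathcal F$ is the proximal step (5).

### 4.2. A Transport View of Amortized Variational Unlearning

AVU minimizes $\mathcal A(S)=\mathbb E\,D_{\rm KL}(S(\cdot|W_l,C)\|P_{W|D_r})$.

**Corollary 4.2.** *We have $\mathcal A(S)=\mathcal E(S)+I(W;W_l|D)$. Over all mechanisms, the almost surely unique minimizer of $\mathcal A$ is*
$$S(dv|w,C)\propto e^{-c_C(w,v)}Q(dv).$$
*In the Bayesian setting with independent covariates and no stored statistic, this kernel does not depend on $D_e$.*

*Proof:* The first claim is (3). By (2), $\mathcal A(S)$ equals $\mathbb E[c_C(W_l,W)+D_{\rm KL}(S(\cdot|W_l,C)\|Q)]$ plus a constant, so the Gibbs variational principle gives the minimizer. Under the last assumptions, $P^C_w$ in (7) does not depend on $C$. ∎

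The relaxation penalizes dependence on the trained model given the data. The optimal mechanisms below are deterministic, and AVU assigns them an infinite value.

### 4.3. A Converse for Randomized Mechanisms

Minimizing $\mathcal F$ does not yet solve the problem, since noise can make the last term of (6) large. The next lemma controls that term.

**Lemma 4.3.** *In the Bayesian setting, for every measurable family of maps $\psi_C$,*
$$I(W_l;D|W,C)\le\mathbb E\,c_C(W_l,\psi_C(W)).\tag{8}$$
*If also $\int e^{-V_C}dQ=1$, then, whenever the terms on the right are integrable,*
$$\mathcal F(S)-I(W_l;D|W,C)\ge\mathbb E\big[c_C(W_l,W)-c_C(W_l,\psi_C(W))-V_C(W)\big].\tag{9}$$
*Both statements also hold conditionally on almost every value of $C$.*

*Proof:* Given $(W_l,W,C)$, the law of $D_r$ is $P^C_{W_l}$. Applying (3) with the reference kernel $P^C_{\psi_C(W)}$, and then (7), gives (8). Adding (4) with $f=-V_C$ gives (9). ∎

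## 5. Optimal Unlearning for Linear Regression

In this section, we solve the problem exactly for Gaussian linear models.

### 5.1. The Optimal Mechanism

Consider the Bayesian setting with $Q=\mathcal N(0,\Lambda^{-1})$ and $Y_i=X_i\Theta+G_i$, where the $G_i$ are independent standard Gaussian vectors. The $X_i$ are matrices with $d$ columns, and they may have any joint law with finite second moments. Define
$$A_e=\sum_{D_e}X_i^\top X_i,\qquad A_r=\sum_{D_r}X_i^\top X_i,\qquad H=\mathbb E[A_r|C],$$
and assume $H\succ0$ almost surely. The statistic $T$ may be empty, or it may be the Hessian of the training loss, its diagonal, or any other summary of the covariates.

We express models in the coordinates $w\mapsto H^{1/2}w$ and set
$$L=H^{-1/2}\Lambda H^{-1/2},\qquad A=H^{-1/2}A_eH^{-1/2},\qquad B=L+A,$$
$$\mu=B^{-1}H^{-1/2}\sum_{D_e}X_i^\top Y_i.$$
With $f(t)=\sqrt{t+1/4}-1/2$, define the positive definite matrix $M$ by
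$$M^{-1}=B^{-1/2}f\big(B^{1/2}(I_d+L)B^{1/2}\big)B^{-1/2}.$$

**Theorem 5.1.** *For all $d$ and $1\le m<n$, the deterministic mechanism*
$$W=(I_d+L)^{-1}\mu+M(W_l-\mu)\tag{10}$$
*minimizes $\mathcal E$ over all randomized mechanisms. The minimum is*
$$\mathcal E^*=\mathbb E\left[\frac12\log\frac{\det(\Lambda+A_r+A_e)}{\det(\Lambda+A_r)}-\log\det M-\frac12\operatorname{tr}\Big(B^{-1}\big(M-I_d-A(I_d+L)^{-1}\big)\Big)\right].\tag{11}$$

*Proof:* Operator monotonicity of the square root gives $M\succeq I_d$. Lemmas 3.1 and 4.3 then provide a lower bound that (10) attains. Appendix C gives the details. ∎

The optimal mechanism uses the stored statistic only through the conditional mean Hessian $H$. This remains true when $A_r$ is singular or far from its mean.

### 5.2. Example: Estimating a Mean

Take $X_i=I_d$ and $\Lambda=\varepsilon I_d$ with $\varepsilon\to0$. Let $t=m/r$, and let $\bar Y_e$ be the mean of the deleted observations. By (6), the rule $W=\bar Y_e+\lambda(W_l-\bar Y_e)$ with $\lambda>0$ has the limiting certificate
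$$\frac{\mathcal E}{d}=\frac12\log(1+t)-\log\lambda+\frac{(\lambda-1)^2}{2t}.$$
A Newton step uses $\lambda=1+t$, whereas Theorem 5.1 gives $\lambda=(1+\sqrt{1+4t})/2$. The AVU minimizer outputs $\mathcal N(W_l,I_d/r)$, and the Gaussian KL formula gives $\mathcal E/d=\frac12[1-\log(1+r/n)]$. When half of the data is deleted, the values are as follows.

| Mechanism | No change | AVU minimizer | Newton step | Optimal |
|---|---|---|---|---|
| $\mathcal E/d$ | 0.347 | 0.297 | 0.153 | 0.056 |

For one deletion and $n\to\infty$, the optimal value of $\mathcal E/d$ tends to zero, while that of the AVU minimizer tends to $\frac12(1-\log2)$.

## 6. Optimal Unlearning for High-Dimensional Logistic Regression

In this section, we treat a model with a non-Gaussian posterior, and reduce the search over all mechanisms to one scalar proximal step.

### 6.1. The Scalar Problem

Fix $\kappa>0$ and let $\sigma(t)=1/(1+e^{-\kappa t})$. Consider the Bayesian setting with no stored statistic and
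$$Q=\mathcal N(0,I_d),\qquad X_i\overset{\rm iid}{\sim}\mathcal N(0,I_d/d),\qquad \Pr(Y_i=y|X_i,\Theta)=\sigma(yX_i^\top\Theta),\quad y=\pm1.$$
We let $d\to\infty$ with $r/d\to\alpha\in(0,\infty)$ and $1\le m=o(d)$.

Let $G$ be a standard Gaussian variable with density $\gamma$. For $s\in[0,1]$, define
$$p_s(t)=\mathbb E\,\sigma(t+\sqrt s\,G),\qquad J(s)=\mathbb E\left[\frac{(p_s')^2}{p_s(1-p_s)}\big(\sqrt{1-s}\,G\big)\right],\qquad h=\alpha J(0).$$
With the probability density $\rho=2\sigma\gamma$, set
$$\Gamma=D_{\rm KL}(\rho\|\gamma)-\min_\nu\Big\{D_{\rm KL}(\nu\|\gamma)+\tfrac h2\mathsf W_2^2(\rho,\nu)\Big\}.\tag{12}$$

**Lemma 6.1.** *The minimum in (12) is attained by a smooth density $\nu=e^{-V}\gamma$. The increasing map $\phi$ that carries $\rho$ to $\nu$ is a smooth bijection of $\mathbb R$, and*
$$\phi'\ge1,\qquad -\frac{\kappa}{1+h}\le\phi(u)-u\le0,\qquad \phi^{-1}(v)=v-\frac{V'(v)}h.$$

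*Proof:* We apply a maximum principle to $1/\phi'$, in the manner of [14]. See Appendix D. ∎

### 6.2. The Exact Divergence per Deleted Record

Index the deleted records by $1,\dots,m$, and let $\mathsf X$ be the $d\times m$ matrix of their covariates. Let $e_i$ be $Y_i$ times the $i$th column of $O=\mathsf X(\mathsf X^\top\mathsf X)^{-1/2}$. The $e_i$ are orthonormal. Define
$$\Phi(w)=w+\sum_{i=1}^m\big(\phi(e_i^\top w)-e_i^\top w\big)e_i.\tag{13}$$

**Theorem 6.2.** *The equation $s(1+\alpha J(s))=1$ has a unique solution $s_*\in(0,1)$, and*
$$\lim\frac{\mathcal E^*}{m}=\lim\frac{\mathcal E(\Phi)}m=\frac12\int_0^{s_*}J(s)\,ds-\Gamma\ \ge\ \frac12\int_{1/(1+h)}^{s_*}J(s)\,ds\ >\ 0.\tag{14}$$

*Proof:* Any mechanism that is no worse than $\mathrm{id}$ nearly preserves the norm of the model. This makes the cost difference in (9) asymptotically quadratic, so that Lemma 3.1 applies. The limit of $\mathcal E_0/m$ follows from the entropy formula of Barbier et al. [16]. Appendix E gives the details. ∎

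The first integral in (14), with its factor $\frac12$, is the divergence per record if nothing is done. The constant $\Gamma$ is the largest part that any mechanism can remove. For one deletion, (13) removes this part by changing a single coordinate of the model.

The remainder does not vanish as $n\to\infty$, although the loss is convex, the data are typical, and the mechanism knows the model and has unlimited computation. Its lower bound reflects the gap between the limiting posterior variance per coordinate, $s_*$, and the smaller value $1/(1+h)$ suggested by Fisher information.

## 7. Conclusion

The average certificate of [1] can be optimized without a relaxation. In linear regression, and asymptotically in high-dimensional logistic regression, the optimum is a deterministic proximal step. Our lower bounds also apply to worst-case certificates, while our upper bounds are averages under a correctly specified model. We do not claim that the proximal step is optimal in every model, since the converse uses expansion. Logistic regression with $m$ proportional to $d$ remains open.

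## Appendix A. Proof of Lemma 3.1

Let $p=\nabla V(v)$ and $u=w+p/h$. The left side of the claim equals $p^\top(v-w)-|p|^2/(2h)-V(v)$. Convexity gives $V(u)\ge V(v)+p^\top(u-v)$, so the left side is at least $\frac h2|u-w|^2-V(u)$.

As a function of $u$, this last expression is convex with gradient $h(\psi(u)-w)$. It is therefore minimized at $u=\phi(w)$. ∎

## Appendix B. Proof of Theorem 4.1

By Jensen's inequality, both $-\log K(D)$ and $-\log K(D_r)$ lie between $0$ and $\int\sum_{z\in D}\ell\,dQ$. They are thus integrable. Moreover,
$$-\log K(D)=D_{\rm KL}(P_{W|D}\|Q)+\mathbb E\Big[\sum_{z\in D}\ell(W_l,z)\,\Big|\,D\Big].$$
Hence $\mathbb ER(W_l)$ and $\mathbb E\,D_{\rm KL}(P_{W|D}\|Q)$ are finite. By (2) and (3), so are $\mathcal E_0$, $\mathcal F(\mathrm{id})$ and $I(W_l;D|C)$.

Since $C$ is a function of $D$, equations (2) and (3) give
$$\mathcal E(S)=\mathbb ER(W)+I(W;D|C)+\mathbb E\,D_{\rm KL}(\nu_C\|Q)+\mathbb E\log K(D_r).$$
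The variables $W$ and $D$ are independent given $(W_l,C)$. Therefore
$$\mathbb ER(W)=\mathbb ER(W_l)+\mathbb E\,c_C(W_l,W),$$
$$I(W_l;D|C)=I(W_l,W;D|C)=I(W;D|C)+I(W_l;D|W,C).$$
It follows that $\mathcal E(S)$ equals $\mathcal F(S)-I(W_l;D|W,C)$ plus a finite constant that does not depend on $S$. Taking $S=\mathrm{id}$ identifies the constant. Finally, the information term is zero whenever $(W,C)$ determines $W_l$. ∎

## Appendix C. Proof of Theorem 5.1

Condition on $C$ and use the coordinates of Section 5.1. Then $Q=\mathcal N(0,L^{-1})$, and (7) gives
$$\rho_C=\mathcal N(\mu,B^{-1}),\qquad c_C(w,v)=\tfrac12|v-w|^2.$$
Write $\phi$ for the map (10), $\mu'=(I_d+L)^{-1}\mu$ and $N=M^{-1}$.

**Expansion.** The identity $f(t)^2+f(t)=t$ gives
$$NBN+N=I_d+L,\qquad\text{equivalently}\qquad M(I_d+L)M=B+M.\tag{15}$$
Since $L\preceq B$, we have $B^{1/2}(I_d+L)B^{1/2}\preceq B+B^2$. The function $f$ is operator monotone, and $f(B+B^2)=B$. Hence $0\prec N\preceq I_d$.

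**Optimality.** The image of $\rho_C$ under $\phi$ is a Gaussian $\nu$ with mean $\mu'$ and precision $NBN=L+I_d-N$. Let $V=-\log(d\nu/dQ)$. Then
$$\nabla V(v)=(I_d-N)(v-\mu')-L\mu'.$$
Thus $0\preceq\nabla^2V\preceq I_d$, and
$$v-\nabla V(v)=\mu+N(v-\mu')=\phi^{-1}(v).$$
Lemma 3.1 therefore applies with $h=1$.

Let $\mathcal E(S)<\infty$. Then $\mathcal F(S)<\infty$, so $W$ has a finite second moment given $C$. By Lemmas 4.3 and 3.1, the conditional value of $\mathcal F(S)-I(W_l;D|W,C)$ is at least
$$\mathbb E_{\rho_C}\big[\tfrac12|\phi(w)-w|^2-V(\phi(w))\big]=\mathbb E_{\rho_C}\big[\tfrac12|\phi(w)-w|^2\big]+D_{\rm KL}(\nu\|Q).$$
The right side is the conditional value of $\mathcal F(\phi)$. Since $\phi$ is injective, averaging over $C$ and using (6) gives $\mathcal E(S)\ge\mathcal E(\phi)$.

**Value.** By a change of variables, the conditional value of $\mathcal F(\mathrm{id})-\mathcal F(\phi)$ is
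$$\log\det M+\tfrac12\mathbb E_{\rho_C}\big[w^\top Lw-\phi(w)^\top L\phi(w)-|\phi(w)-w|^2\big].$$
Separating means from covariances and using (15), this equals
$$\log\det M+\tfrac12\mu^\top L^2(I_d+L)^{-1}\mu+\tfrac12\operatorname{tr}\big(B^{-1}(M-I_d-A)\big).$$
The matrices here depend only on the covariates. Given the covariates, the law of total covariance yields $\mathbb E[\mu\mu^\top]=L^{-1}-B^{-1}=B^{-1}AL^{-1}$. Averaging over the labels therefore gives
$$\log\det M+\tfrac12\operatorname{tr}\Big(B^{-1}\big(M-I_d-A(I_d+L)^{-1}\big)\Big).$$
Finally, $\mathcal E_0=I(\Theta;D_e|D_r)$ is a difference of Gaussian conditional entropies, and it equals the expectation of the first term in (11). ∎

## Appendix D. Proof of Lemma 6.1

**Existence and regularity.** Sublevel sets of $D_{\rm KL}(\cdot\|\gamma)$ are weakly compact, and both terms of the objective are weakly lower semicontinuous. A minimizer $\nu$ therefore exists. It has a density and a finite second moment.

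Let $\Omega$ be the open interval on which its distribution function $F_\nu$ lies in $(0,1)$. The optimal map from $\nu$ to $\rho$ is $\psi=F_\rho^{-1}\circ F_\nu$, which is continuous on $\Omega$.

For smooth compactly supported $\chi$, push $\nu$ forward by $v\mapsto v+t\chi(v)$, and bound the transport cost using the coupling $(\psi(v),v+t\chi(v))$. The resulting upper bound on the objective is minimal at $t=0$. Differentiating gives
$$\int\big[((1+h)v-h\psi(v))\chi(v)-\chi'(v)\big]\,\nu(dv)=0.$$
Hence, in the sense of distributions,
$$\nu'=-\big((1+h)v-h\psi\big)\nu\ \in L^1(\mathbb R).\tag{16}$$
The density is thus absolutely continuous and tends to zero at both ends of $\Omega$. On $\Omega$ it solves a linear equation with a continuous coefficient, so it is positive. Combining (16) with $\psi'=\nu/(\rho\circ\psi)$ shows inductively that $\nu$ and $\psi$ are smooth there. Let $\phi=\psi^{-1}:\mathbb R\to\Omega$.

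**Expansion.** Set $\tau=1/\phi'$, $g=-\log\rho$ and $k(u)=(1+h)\phi(u)-hu$. Then
$$k\in L^2(\rho),\qquad g''\ge1,\qquad -\kappa\le g'(u)-u\le0.$$
Since $\tau\rho=\nu\circ\phi$, equation (16) becomes $(\tau\rho)'=-k\rho$. Consequently,
$$\tau(u)\rho(u)=\int_u^\infty k\rho=-\int_{-\infty}^uk\rho.\tag{17}$$
Differentiating $\tau'-g'\tau=-k$ gives
$$(\rho\tau')'=\rho\Big(g''\tau+h-\frac{1+h}\tau\Big),$$
which is positive wherever $\tau>1$.

Suppose that $\tau(u_0)>1$ and $\tau'(u_0)\ge0$. Then $\tau$ stays above $1$ and $\rho\tau'$ increases strictly on $[u_0,\infty)$. So $\tau'\ge a/\rho$ eventually, for some $a>0$. Integrating over $[u-1/u,u]$, on which $g$ varies by a bounded amount, gives $\tau(u)\rho(u)\ge a'/u$ for large $u$ and some $a'>0$.

On the other hand, (17) and the Cauchy–Schwarz inequality give
$$\tau(u)\rho(u)\le\|k\|_{L^2(\rho)}\Big(\int_u^\infty\rho\Big)^{1/2}=o(1/u),$$
a contradiction. If $\tau'(u_0)<0$, the same argument applies toward $-\infty$. Thus $\tau\le1$, which means $\phi'\ge1$ and implies $\Omega=\mathbb R$.

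**Displacement.** The function $\delta(u)=\phi(u)-u$ is nondecreasing, and $k-g'=(1+h)\delta-(g'-u)$. From (17), $\rho'=-g'\rho$ and $\tau\le1$, we obtain
$$\int_u^\infty(k-g')\rho\ \le\ 0\ \le\ \int_{-\infty}^u(k-g')\rho.$$
The first inequality gives $\delta(u)\le0$, and the second gives $(1+h)\delta(u)\ge-\kappa$. Finally, (16) states that $V'(v)=h(v-\psi(v))$. In particular, $V$ is Lipschitz and $0\le V''\le h$. ∎

## Appendix E. Proof of Theorem 6.2

Let $\Pi$ be the orthogonal projection onto the span of the $e_i$. Since $W_l\sim Q$ is independent of the covariates, $\mathbb E|\Pi W_l|^2=m$.

### Step 1: Quadratic approximation of the cost

Write $\ell(w,(x,y))=b(x^\top w)-\kappa yx^\top w/2$, where $b(t)=\log(2\cosh(\kappa t/2))$. The cost does not depend on $C$ and equals
$$c(w,v)=r\,\mathbb E_X\big[b(X^\top v)-b(X^\top w)-b'(X^\top w)X^\top(v-w)\big].$$
The function $j(a)=\mathbb E\,b''(\sqrt a\,G)$ is bounded and continuous, and $j(1)=J(0)$. Gaussian integration by parts gives
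$$\frac d{da}\mathbb E\,b(\sqrt a\,G)=\frac{j(a)}2,\qquad \mathbb E[b'(X^\top w)X]=j(|w|^2/d)\frac wd.$$
By the mean value theorem, for some $a$ between $|u|^2/d$ and $|v|^2/d$,
$$c(w,v)-c(w,u)=\frac r{2d}j(a)\big(|v|^2-|u|^2\big)-\frac rd\,j(|w|^2/d)\,w^\top(v-u).\tag{18}$$

Suppose that random vectors $W$ and $U$ satisfy
$$W-U\in\operatorname{range}\Pi,\quad |W-U|\le\kappa\sqrt m,\quad \mathbb E|\Pi W|^2=O(m),\quad |W|^2/d\overset{\Pr}{\to}1.\tag{19}$$
Then $|W|^2-|U|^2$ and $W_l^\top(W-U)$ have $L^2$ norms $O(m)$. Since $m=o(d)$, also $|U|^2/d\to1$ in probability. Both coefficients $(r/d)j(\cdot)$ in (18) thus tend to $h$ in $L^2$, by bounded convergence. The Cauchy–Schwarz inequality gives
$$\mathbb E[c(W_l,W)-c(W_l,U)]=\tfrac h2\mathbb E\big[|W-W_l|^2-|U-W_l|^2\big]+o(m).\tag{20}$$

### Step 2: The coordinates along the deleted records

The variables $\xi_i=e_i^\top W_l$ are identically distributed, with $\mathbb E\xi_i^2=1$. Applying $|t-1|\le|t^2-1|$ to the singular values of $\mathsf X$,
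$$\sum_i\mathbb E(\xi_i-Y_iX_i^\top W_l)^2=\mathbb E\|O-\mathsf X\|_F^2\le\mathbb E\|\mathsf X^\top\mathsf X-I_m\|_F^2=\frac{m(m+1)}d=o(m).$$
Given $X_1$, the variable $Y_1X_1^\top W_l$ has density $2\sigma(t)\gamma(t/|X_1|)/|X_1|$, and $|X_1|\to1$ in probability. Hence both this variable and $\xi_1$ converge in law to $\rho$, with bounded second moments. Expectations of continuous functions of at most linear growth therefore converge to the corresponding integrals against $\rho$.

In particular, since the deleted labels have entropy at most $m\log2$,
$$\mathcal F(\mathrm{id})=I(\Theta;D_e)\le m\,\mathbb E\log\big(2\sigma(Y_1X_1^\top\Theta)\big)=mD_{\rm KL}(\rho\|\gamma)+o(m).\tag{21}$$

### Step 3: Achievability

The map $\Phi$ is a bijection, and the pair $W=\Phi(W_l)$, $U=W_l$ satisfies (19). By (6), a change of variables and (20),
$$\frac{\mathcal E_0-\mathcal E(\Phi)}m=\mathbb E\Big[\tfrac12\xi_1^2-\tfrac12\phi(\xi_1)^2-\tfrac h2(\phi(\xi_1)-\xi_1)^2+\log\phi'(\xi_1)\Big]+o(1).$$
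The sum of the first three terms has at most linear growth. The last term is continuous and nonnegative, so Fatou's lemma applies to it. The integral of the whole expression against $\rho$ is $\Gamma$. Hence
$$\mathcal E(\Phi)\le\mathcal E_0-m\Gamma+o(m).\tag{22}$$

### Step 4: Converse

It suffices to consider an arbitrary sequence of mechanisms with $\mathcal E(S)\le\mathcal E_0$. Equation (6), together with (8) for the identity map, gives
$$\mathbb E\,D_{\rm KL}(\nu_C\|Q)\le\mathcal F(\mathrm{id})\le m\log2.$$
Applying (4) with $f(w)=|\Pi w|^2/4$ yields $\mathbb E|\Pi W|^2\le6m\log2$.

For $\varepsilon>0$, the set $E_\varepsilon=\{w:||w|^2/d-1|>\varepsilon\}$ has $Q$-probability exponentially small in $d$. Convexity and data processing for KL divergence give
$$\Pr(W\in E_\varepsilon)\le\frac{(m+1)\log2}{\log(1/Q(E_\varepsilon))}\to0.$$
Thus $W$ and $U=\Phi^{-1}(W)$ satisfy (19).

Let $V_C(v)=\sum_iV(e_i^\top v)$. Orthonormality and Lemma 6.1 give
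$$\int e^{-V_C}dQ=1,\qquad 0\preceq\nabla^2V_C\preceq hI_d,\qquad \Phi^{-1}(v)=v-\nabla V_C(v)/h.$$
Applying (9), then (20), then Lemma 3.1, and finally Step 2,
$$\begin{aligned}\mathcal F(S)-I(W_l;D|W,C)&\ge m\,\mathbb E\big[\tfrac h2(\phi(\xi_1)-\xi_1)^2-V(\phi(\xi_1))\big]-o(m)\\&=m\big(D_{\rm KL}(\rho\|\gamma)-\Gamma\big)-o(m).\end{aligned}$$
By (6) and (21), $\mathcal E(S)\ge\mathcal E_0-m\Gamma-o(m)$. Together with (22), this shows that both $\mathcal E^*$ and $\mathcal E(\Phi)$ equal $\mathcal E_0-m\Gamma+o(m)$.

### Step 5: The limit of $\mathcal E_0/m$

Let $\mathrm H_b$ be the binary entropy and $\eta(s)=\mathbb E\,\mathrm H_b(p_s(\sqrt{1-s}\,G))$. Theorem 1 of [16], specialized to our model, states that as $k/d\to\alpha$,
$$\frac1d\mathrm H(Y_{1:k}|X_{1:k})\to\min_{0<s\le1}\Big\{\alpha\eta(s)+\tfrac12(s-1-\log s)\Big\}.\tag{23}$$
Here the overlap of [16] is $1-s$, and we have carried out the inner optimization for the standard Gaussian prior. The theorem covers our labels, which are signs of $X_i^\top\Theta$ plus independent logistic noise.

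To locate the minimizer, let $\zeta_s=-(\log p_s)''$ and $\mathcal L=\partial_s-\frac12\partial_t^2$. Since $\mathcal Lp_s=0$, direct differentiation gives
$$\mathcal L\,\mathrm H_b(p_s)=\frac{(p_s')^2}{2p_s(1-p_s)},\qquad \mathcal L\,\frac{(p_s')^2}{p_s}=-p_s\zeta_s^2.$$
For either of these two functions $F$, the derivative of $\mathbb EF(s,\sqrt{1-s}\,G)$ is $\mathbb E[\mathcal LF]$. Differentiation under the expectation is justified because each derivative of $\sigma$ is bounded by a multiple of $\sigma(1-\sigma)$.

We also have $1-p_s(t)=p_s(-t)$, so $p_s''$ is odd. With all functions evaluated at $\sqrt{1-s}\,G$, it follows that
$$\eta'=\tfrac12J,\qquad J=2\,\mathbb E\frac{(p_s')^2}{p_s}=2\,\mathbb E[p_s\zeta_s]>0,\qquad J'=-2\,\mathbb E[p_s\zeta_s^2]<0.$$
Convolution preserves log-concavity, so $\zeta_s\ge0$. Also, $(\log p_s)''+1/s$ is $s^{-2}$ times the variance of the density proportional to $u\mapsto\sigma(u)e^{-(u-t)^2/(2s)}$. Thus $\zeta_s\le1/s$, and hence $J'\ge-J/s$.

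Consequently $s(1+\alpha J(s))$ increases strictly from $0$ to a value above $1$. This proves the existence and uniqueness of $s_*$, which depends continuously on $\alpha$. The objective in (23) has derivative $[s(1+\alpha J(s))-1]/(2s)$, so $s_*$ is its unique minimizer.

Let $\mathcal I_k=I(\Theta;Z_{1:k})=\mathrm H(Y_{1:k}|X_{1:k})-k\,\mathrm H(Y_1|X_1,\Theta)$, and note that $\mathrm H(Y_1|X_1,\Theta)\to\eta(0)$. By (23) and the envelope theorem, $\mathcal I_k/d$ converges to a differentiable function of $\alpha$ with derivative $\eta(s_*)-\eta(0)$.

The sequence $\mathcal I_k$ is concave, because its increments $\mathrm H(Y_{k+1}|X_{k+1},Z_{1:k})-\mathrm H(Y_1|X_1,\Theta)$ are nonincreasing. For small $\varepsilon>0$ and large $d$, the slope $\mathcal E_0/m=(\mathcal I_{r+m}-\mathcal I_r)/m$ therefore lies between the slopes over $[r,r+\lfloor\varepsilon d\rfloor]$ and $[r-\lfloor\varepsilon d\rfloor,r]$. Letting $d\to\infty$ and then $\varepsilon\to0$,
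$$\frac{\mathcal E_0}m\to\eta(s_*)-\eta(0)=\frac12\int_0^{s_*}J(s)\,ds.$$

### Step 6: Positivity

Apply Theorem 4.1 to an auxiliary scalar model with $\Theta\sim\gamma$ and two records. The retained record is $\sqrt h\,\Theta+G$, and the deleted record is a label $Y$ with $\Pr(Y=y|\Theta)=\sigma(y\Theta)$.

The cost in this model is $\frac h2(v-w)^2$, so the bijection $w\mapsto Y\phi(Yw)$ lowers the certificate by exactly $\Gamma$. The posterior given the retained record is Gaussian with variance $1/(1+h)$. Since certificates are nonnegative,
$$\Gamma\le I\big(\Theta;Y\,\big|\,\sqrt h\,\Theta+G\big)=\eta\Big(\frac1{1+h}\Big)-\eta(0)=\frac12\int_0^{1/(1+h)}J(s)\,ds.$$
Finally, $J$ is positive and strictly decreasing, so $s_*=1/(1+\alpha J(s_*))>1/(1+h)$. This proves both inequalities in (14). ∎
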